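# Testing the Convexity of Generalized Log-Exp Functions: A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized log-exp function applies a concave map $\Psi^{-1}$ to a sum of univariate convex functions. Its convexity is known to be equivalent to an inequality among first and second derivatives. This paper asks how hard that inequality is to test. We take polynomial inner functions on the unit box and a fixed analytic, efficiently computable outer function $\Psi$ on a compact range. If the means generated by $\Psi$ are convex, the largest violation of the inequality can be computed to $b$ bits in time polynomial in $b$ and the input length. For every other such $\Psi$, deciding convexity is coNP-hard. With one explicit cubic as both inner and outer function, recognizing the weights that give a convex function is coNP-complete. For a separable convex cubic $f$, convexity of $\ln f$ is decidable in polynomial time, whereas that of $\ln\ln f$ is coNP-hard to decide. Nevertheless, the number of logarithms that a separable convex polynomial can take while remaining convex on the box can be found to within one in polynomial time.

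**Key Words:** Convexity, generalized log-exp functions, quasi-arithmetic means, computational complexity, iterated logarithms, sums of squares.

**AMS Subject Classifications:** 90C25, 90C60, 26B25, 68Q17

## 1 Introduction

We write $R^n$ for Euclidean space and $R^n_{++}$ for its positive orthant. The log-exp function $\ln\sum_i e^{x_i}$ and the $p$-norms are concave transformations of separable sums that happen to be convex. Zhao, Fang and Li [14] placed both in the family of generalized log-exp functions

$$\Gamma_w(x)=\Psi^{-1}\Big(\sum_{i=1}^n w_i\phi_i(x_i)\Big),\qquad w\in R^n_{++}.$$

Here the inner functions $\phi_i$ are convex, and the outer function $\Psi$ is convex and increasing. The case $\phi_1=\dots=\phi_n=\Psi$ is denoted by $\Upsilon_w$. Theorem 2.1 of [14] says that, when the second derivatives are positive, $\Gamma_w$ is convex exactly when

$$\sum_{i=1}^n w_i\frac{\phi_i'(x_i)^2}{\phi_i''(x_i)}\le H\Big(\sum_{i=1}^n w_i\phi_i(x_i)\Big)\ \text{ for all }x,\qquad\text{where } H(\Psi(y)):=\frac{\Psi'(y)^2}{\Psi''(y)}. \tag{1}$$

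The criterion is presented there as easy to test. This is true at any one point, and the sufficient conditions used for the examples in [14] involve one variable at a time. Condition (1), however, has to hold on an $n$-dimensional set. Our first question is therefore: "For which outer functions can the convexity of $\Gamma_w$ be tested efficiently?"

The last section of [14] asks how many logarithms a given convex function can take before it ceases to be convex. Our second question is: "Can this number be computed?"

We study both questions for polynomial inner functions on $(0,1)^n$. For the first, $\Psi$ is fixed, analytic and efficiently computable on a compact range. The answer depends only on whether $H$ is concave. This is the classical condition for the means $\Psi^{-1}(\sum w_i\Psi(y_i))$, $\sum w_i=1$, to be convex (Hardy, Littlewood and Pólya [9, Theorem 106]).

If $H$ is concave, the largest violation of (1) can be computed to $b$ bits in time polynomial in $b$ and the input length. If it is not, deciding (1) is coNP-hard, even when the weights are the only input. The hard case includes the $S^*$-regular and $T^*$-regular outer functions $\Delta_{1,1},\Delta_{1,2},G_{1,1},G_{1,2}$ of [14], on suitable ranges. The hardness is of the weak, knapsack type. It has to be, because the violation can always be approximated within $\varepsilon$ in time polynomial in $1/\varepsilon$ and the input length.

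For the second question, we show that the number of logarithms is NP-hard to compute for separable cubics. Yet it can be determined to within one for all separable convex polynomials.

Convexity detection is known to be intractable in several other settings. Ahmadi, Olshevsky, Parrilo and Tsitsiklis [2] treated quartic polynomials, Ahmadi and Hall [1] cubics over a box, Chin [4] log-concavity of quartic forms, and Zheng, Sakos and Varvitsiotis [15] signomials. Those results do not cover transformed separable sums, whose Hessian is a diagonal matrix minus a matrix of rank one. The classical results for such sums point the other way. Debreu and Koopmans [6] and Crouzeix and Lindberg [5] characterized their quasiconvexity by one index per variable. We know of no earlier hardness result for (1).

Our proofs borrow four ideas: the rounding scheme for knapsack problems [10], Toland's duality [13], the encoding of subset sums by nonconvex maximization [12], and Grigoriev's degree bound [8].

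Section 2 gives the algorithms. Section 3 proves hardness for all remaining outer functions, together with an unconditional lower bound for sum-of-squares certificates. Section 4 deals with iterated logarithms, and Section 5 lists what is left open.

## 2 Efficient tests for convexity of $\Gamma_w(x)$

An *instance* is a function $f(x)=\sum_{i=1}^n p_i(x_i)$, where each $p_i=w_i\phi_i$ is a polynomial with rational coefficients, of degree at least two and convex on $[0,1]$. All coefficients are listed in binary, and $s$ is the total length. An additive constant can be absorbed into $p_1$. Put

$$h_i=\frac{(p_i')^2}{p_i''},\qquad \Lambda(x)=\sum_{i=1}^n h_i(x_i).$$

We use the standard polynomial-time algorithms for root isolation, univariate algebraic optimization, and quantifier elimination with a fixed number of variables [3].

Write $g=\Psi^{-1}$, so that $H=-g'/g''$. We begin by recalling (1) in this notation.

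**Lemma 2.1** ([14]). *Let $g$ be $C^2$ with $g'>0>g''$ on an interval containing $f((0,1)^n)$. Then $g\circ f$ is convex on $(0,1)^n$ if and only if $\Lambda(x)\le H(f(x))$ at all points where every $p_i''(x_i)$ is positive.*

**Proof.** Such points are dense. At each of them the Hessian is $g'(f)\,(D-vv^T/H(f))$, with $D=\mathrm{diag}(p_i'')$ and $v=\nabla f$. It is positive semidefinite exactly when $v^TD^{-1}v=\Lambda\le H(f)$. □

In all our applications $H\circ f$ is bounded. A pole of some $h_i$ in $[0,1]$ then rules out convexity, and poles can be detected in polynomial time. We therefore assume that there are none. The $p_i$ and $h_i$ are then bounded and Lipschitz on $[0,1]$, with constants $2^{\mathrm{poly}(s)}$.

**Definition 2.1.** Let $J$ be a compact interval with rational endpoints and nonempty interior. The outer function $\Psi$ is *effective on $J$* if

- $g$ is real analytic with $g'>0>g''$ near $J$, and
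- $H(u)$ can be computed within $2^{-b}$ in time polynomial in $b$ and the length of the rational number $u\in J$.

Chebyshev interpolation then gives, in time $\mathrm{poly}(b)$, a rational polynomial within $2^{-b}$ of $H$ on $J$. Once $\Psi$ and $J$ are fixed, instances are required to satisfy $f([0,1]^n)\subseteq J$. The *violation* is

$$V(f)=\max_{x\in[0,1]^n}\big[\Lambda(x)-H(f(x))\big].$$

By Lemma 2.1, $\Psi^{-1}\circ f$ is convex if and only if $V(f)\le0$.

**Lemma 2.2.** *Given an instance and rationals $R,\delta>0$, one can compute a finite set $X$ of rational points of $[0,1]^n$ with the following property. For every $x\in[0,1]^n$ with $f(x)\le\min f+R$, some $x'\in X$ satisfies*

$$|f(x')-f(x)|\le\delta,\qquad \Lambda(x')\ge\Lambda(x)-\delta .$$

*The running time is polynomial in $s$, $R/\delta$ and the lengths of $R$ and $\delta$.*

**Proof.** Let $\delta'=\delta/(2n)$, and compute rationals $a_i\in[\min p_i-\delta',\min p_i]$. For integers $0\le k\le R/\delta'+1$ put

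$$C_{ik}=\{t\in[0,1]:\ k\delta'\le p_i(t)-a_i\le(k+1)\delta'\}.$$

If $C_{ik}$ is nonempty, compute a rational $t_{ik}\in[0,1]$ so close to a maximizer of $h_i$ on $C_{ik}$ that both $p_i$ and $h_i$ change by at most $\delta'$. For each attainable $K$, dynamic programming finds $k_1,\dots,k_n$ with sum $K$ that maximize $\sum_i h_i(t_{ik_i})$. Place the point $(t_{ik_i})_i$ in $X$.

Given $x$, choose $k_i$ with $x_i\in C_{ik_i}$, and let $x'$ be the point stored for $K=\sum k_i$. Then $\Lambda(x')\ge\Lambda(x)-n\delta'$. Moreover, $f(x)-\sum a_i$ lies in $[K\delta',(K+n)\delta']$, and $f(x')-\sum a_i$ lies in $[(K-n)\delta',(K+2n)\delta']$. □

**Theorem 2.1.** *If $\Psi$ is effective on $J$, then $V(f)$ can be computed within $\varepsilon$ in time $\mathrm{poly}(s,1/\varepsilon)$.*

**Proof.** Apply Lemma 2.2 with $R$ equal to the length of $J$ and $\delta$ a small constant multiple of $\varepsilon$. Since $H$ is Lipschitz on $J$, it suffices to evaluate $\Lambda-H\circ f$ on $X$. □

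When $H$ is concave, $1/\varepsilon$ can be replaced by its logarithm. We need one more lemma.

**Lemma 2.3.** *Let each of $E_0,\dots,E_n$ have the form*

$$E(\lambda)=\max_{t\in I}\,[r(t)-\lambda p(t)],$$

*where $I$ is a compact rational interval, $p$ is a polynomial, and $r$ is a rational function without poles in $I$, both with rational coefficients. For a fixed integer $M\ge1$ and given signs, the maximum of $\sum_i\pm E_i$ on $[-M,M]$ can be computed within $2^{-b}$ in time polynomial in $b$ and the input length.*

**Proof.** The graph of $E_i$ is defined by a formula with a fixed number of variables, and it has empty interior. Quantifier elimination therefore gives, in polynomial time, a nonzero $F_i\in\mathbb Z[\lambda,v]$ with $F_i(\lambda,E_i(\lambda))=0$. We may take $F_i$ squarefree. Let $Z$ consist of the complex zeros of the leading coefficients and discriminants of all the $F_i$ with respect to $v$. It has polynomial size.

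The sum $\sum\pm E_i$ has Lipschitz constant $2^{\mathrm{poly}}$. Choose $\delta=2^{-\mathrm{poly}}$ so small that $4\delta|Z|<1$ and that moving $\lambda$ by $4\delta|Z|$ changes the sum by at most $2^{-b-1}$. Approximate the real parts of the points of $Z$ within $\delta$. Delete the open $2\delta$-neighborhoods of these approximations from $[-M,M]$. It suffices to maximize over the rest, which has distance at least $\delta$ from $Z$. Geometric subdivision cuts the rest into polynomially many intervals $I'$ with

$$|I'|\le\min\{1,\ \mathrm{dist}(I',Z)/20\}.$$

Consider the disc of radius $10|I'|$ about the midpoint of $I'$. Its distance from $Z$ is at least $\delta/2$. The roots in $v$ of $F_i$ are therefore distinct and holomorphic on it, and Cauchy's root bound shows that they are at most $2^{\mathrm{poly}}$ in modulus. By continuity, $E_i$ agrees on $I'$ with one of them.

Hermite's remainder formula now shows that interpolation at $k+1$ equally spaced points of $I'$ has error at most $2^{\mathrm{poly}}9^{-k}$. Errors in the data are magnified by at most $2^k$, and the data come from univariate optimization. We can thus construct in polynomial time a polynomial within $2^{-b-2}$ of $\sum\pm E_i$ on $I'$. Maximizing these polynomials completes the proof. □

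**Theorem 2.2.** *Let $\Psi$ be effective on $J$, and let $H$ be concave on $J$.*

*(i) $V(f)$ can be computed within $2^{-b}$ in time $\mathrm{poly}(s,b)$.*

*(ii) Suppose that $f=c+\sum_i w_i\phi(x_i)$. With $W=\sum w_i$ and $h=(\phi')^2/\phi''$, we have*

$$V(f)=\max_{0\le t\le1}\big[Wh(t)-H(c+W\phi(t))\big].$$

*If $H$ is also semialgebraic over $\mathbb Q$, convexity of these instances is decidable exactly in polynomial time.*

**Proof.** (i) Fix an integer $M>\max_J|H'|$ and define

$$E_0(\lambda)=\max_{u\in J}[H(u)-\lambda u],\qquad E_i(\lambda)=\max_{0\le t\le1}[h_i(t)-\lambda p_i(t)]\quad(i\ge1).$$

Concavity gives $H(u)=\min_{|\lambda|\le M}[\lambda u+E_0(\lambda)]$ on $J$. Substituting and interchanging the two maxima, we obtain

$$V(f)=\max_{|\lambda|\le M}\Big[\sum_{i=1}^nE_i(\lambda)-E_0(\lambda)\Big]. \tag{2}$$

Replace $H$ in $E_0$ by a polynomial approximation and apply Lemma 2.3.

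(ii) Jensen's inequality gives

$$\Lambda(x)-H(f(x))\le\sum_i\frac{w_i}{W}\big[Wh(x_i)-H(c+W\phi(x_i))\big],$$

with equality on the diagonal. In the semialgebraic case, $V(f)\le0$ becomes a statement in a fixed number of variables. □

## 3 Outer functions for which the test is hard

Throughout this section $\Psi$ is effective on $J$. Let $\phi$ be a rational polynomial with $\phi(0)=0$ and $\phi',\phi''>0$ on $[0,1]$. Put

$$U=\phi(1),\qquad h=\frac{(\phi')^2}{\phi''},\qquad \tilde h=h\circ\phi^{-1},\qquad \sigma=\frac{h(1)-h(0)}{U}.$$

For a rational $c$ we consider the instances $f_w=c+\sum_i w_i\phi(x_i)$, and we write $W=\sum w_i$.

At the vertices of the box, the points $(f_w,\Lambda)$ lie on a line of slope $\sigma$ whose height depends only on $W$. We shall make this line cut off a very short arc of the graph of $H$. Convexity then depends on whether a subset of the weights has nearly the right sum.

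**Definition 3.1.** The pair $(\phi,c)$ is *critical* if $\tilde h''>0$ on $[0,U]$ and there are $u^*$, $W_0>0$ and a rational $W_1>W_0$ such that

(a) the interval $I=[c,c+W_1U]$ lies in $J$, and $H''>0$ on $I$;

(b) $c<u^*<c+W_0U$;

(c) $H'(u^*)=\sigma$ and $H(u^*)=W_0h(0)+\sigma(u^*-c)$.

For a critical pair, set

$$\beta=\frac{u^*-c}{U}\in(0,W_0),\qquad D(w)=\min_{S\subseteq\{1,\dots,n\}}\Big|\sum_{i\in S}w_i-\beta\Big|.$$

**Lemma 3.1.** *If $H''(v)>0$ at an interior point $v$ of $J$, there is a critical pair with $\deg\phi\le4$. If moreover $H'(v)<3/2$, then $\phi$ can be taken cubic.*

**Proof.** After moving $v$ slightly, we may assume that $r=2-H'(v)$ is rational. Let

$$q(t)=t+\frac{t^2}2+\frac{rt^3}6+\frac{\kappa t^4}{24},\qquad k=\frac{(q')^2}{q''}\circ q^{-1}\ \text{ near }0.$$

From $k'(q(t))=2-q'q'''/(q'')^2$ we get

$$k(0)=1,\qquad k'(0)=H'(v),\qquad k''(0)=2r^2-r-\kappa.$$

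Choose a rational $\kappa$ with $k''(0)>0$. If $H'(v)<3/2$, then $r>1/2$ and $\kappa=0$ will do.

Fix a rational $W_1>H(v)$, and let $\phi(t)=q(\eta t)$ for a small rational $\eta>0$. Then $\tilde h=k$ on $[0,U]$ and $h(0)=1$. As $\eta\to0$, we have $U\to0$ and $\sigma\to H'(v)$. So for small $\eta$ we have $\tilde h''>0$, and there is $u^*$ close to $v$ with $H'(u^*)=\sigma$.

Take a rational $c<u^*$ and define $W_0$ by (c). As $c\uparrow u^*$, we have $W_0\to H(u^*)\in(0,W_1)$. Hence (b) holds for $c$ close to $u^*$. Condition (a) holds because $I$ lies in a small neighborhood of $v$. □

**Lemma 3.2.** *For a critical pair there are constants $\gamma_1,\gamma_2>0$ such that, for every $n$ and every $w\in R^n_{++}$ with $W\le W_1$,*

$$(W-W_0)h(0)-\gamma_2D(w)^2\ \le\ V(f_w)\ \le\ (W-W_0)h(0)-\gamma_1D(w)^2. \tag{3}$$

**Proof.** Put $d=h(0)+\sigma\phi-h$ and $K(u)=H(u)-H(u^*)-\sigma(u-u^*)$. Condition (c) gives the identity

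$$\Lambda(x)-H(f_w(x))=(W-W_0)h(0)-\sum_iw_id(x_i)-K(f_w(x)). \tag{4}$$

As a function of $\phi$, the quantity $d$ is strictly concave and vanishes at $0$ and $U$. Together with (a), this yields constants $\gamma,C>0$ such that

$$d\ge\gamma\min\{\phi,U-\phi\},\qquad \gamma(u-u^*)^2\le K(u)\le C(u-u^*)^2\quad(u\in I).$$

Evaluating (4) at the vertex whose support attains $D(w)$ gives the lower bound in (3).

For the upper bound, take any $x$ and let

$$a=\sum_iw_i\min\{\phi(x_i),U-\phi(x_i)\}\le W_1U.$$

Rounding each $\phi(x_i)$ to the nearer of $0$ and $U$ shows that $UD(w)\le a+|f_w(x)-u^*|$. Consequently

$$U^2D(w)^2\le2W_1Ua+2(f_w(x)-u^*)^2.$$

The right-hand side is at most a constant times $\sum w_id(x_i)+K(f_w(x))$. Now use (4). □

**Theorem 3.1.** *Fix a critical pair $(\phi,c)$. Given rational positive weights with $W\le W_1$, it is coNP-hard to decide whether $\Psi^{-1}\circ f_w$ is convex on $(0,1)^n$. This remains true for instances with $|V(f_w)|\ge2^{-\mathrm{poly}(s)}$. If $H$ is semialgebraic over $\mathbb Q$, the problem is coNP-complete.*

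**Proof.** We reduce from PARTITION [7]: given positive integers $a_1,\dots,a_N$ with sum $2A$, does some subset have sum $A$?

Fix a rational $\rho>0$ with $3\rho<\min\{\beta,W_0-\beta\}$. If $W_0\ne2\beta$, require also $3\rho<|W_0-2\beta|$. Put $\tau=\rho/A$ and define real weights

$$\bar w_i=\tau a_i\ \ (i\le N),\qquad \bar w_{N+1}=\beta-\rho,\qquad \bar w_{N+2}=W_0-\beta-\rho .$$

Their sum is $W_0$. Consider a subset $S$, and let $z=\tau\big(\sum_{i\in S,\,i\le N}a_i-A\big)\in[-\rho,\rho]$. There are three cases.

- If $S$ contains $N+1$ but not $N+2$, its weight minus $\beta$ is $z$.
- If $S$ contains $N+2$ but not $N+1$, the difference is $W_0-2\beta+z$. This equals $z$ or has modulus at least $\rho$.
- If $S$ contains both or neither, the difference has modulus at least $\rho$.

Thus $D(\bar w)=0$ if a partition exists, and $D(\bar w)\ge\tau$ otherwise.

Let $\varepsilon=\nu\tau^2$, where $\nu>0$ is a small rational constant. Increase each of the last two weights by an amount in $[\varepsilon,2\varepsilon]$ to obtain a rational vector $w$. This takes polynomial time. Indeed, $u^*$ minimizes the strongly convex function $H(u)-\sigma u$ on $I$, so it can be approximated by minimizing a polynomial approximation, and $W_0$ is then given by (c).

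We have $2\varepsilon\le W-W_0\le4\varepsilon$ and $|D(w)-D(\bar w)|\le4\varepsilon$. For small $\nu$ we have $W\le W_1$, and (3) gives

$$V(f_w)\ge2\varepsilon h(0)-16\gamma_2\varepsilon^2\ge\varepsilon h(0)\quad\text{if a partition exists,}$$

$$V(f_w)\le4\varepsilon h(0)-\gamma_1(\tau-4\varepsilon)^2\le-\varepsilon h(0)\quad\text{otherwise.}$$

This proves both hardness statements.

For membership in coNP, use the variables $u_i=\phi(x_i)$. On a slice of $[0,U]^n$ where $\sum w_iu_i$ is constant, $H\circ f_w$ is constant and $\Lambda$ is convex. So $\Lambda-H\circ f_w$ is maximized at a vertex of the slice, where at most one $u_i$ lies outside $\{0,U\}$. Hence $V(f_w)$ is attained on an edge of the box. That edge is a certificate of nonconvexity, and checking it involves a fixed number of variables. □

Combining Theorem 2.2, Lemma 3.1 and Theorem 3.1 answers our first question.

**Corollary 3.1.** *Let $\Psi$ be effective on $J$.*

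*(i) Unless P = NP, the violation can be computed within $2^{-b}$ in time $\mathrm{poly}(s,b)$ if and only if $H$ is concave on $J$.*

*(ii) Let $H$ be semialgebraic over $\mathbb Q$. If $H$ is concave, convexity of $\Psi^{-1}(c+\sum w_i\phi(x_i))$ is decidable in polynomial time. Otherwise the problem is coNP-complete for some fixed $c$ and some fixed $\phi$ of degree at most four.*

**Example 3.1.** The ratio $H(u)/u$ is the index function of [14], evaluated at $\Psi^{-1}(u)$. The exponential and power functions in [14, Theorem 3.1] have constant index, so they belong to the tractable case. Now consider

$$\Delta_{1,1}=\tfrac{t^2}2-t+\ln(1+t),\quad \Delta_{1,2}=\tfrac{t^3}{2(1+t)},\quad G_{1,1}=\tfrac{t^2}2+t-\ln(1+t),\quad G_{1,2}=\tfrac{t^2(t+2)}{2(1+t)}.$$

A positive concave $H$ on $(0,\infty)$ has $H(u)/u$ nonincreasing. For the first two functions the index tends to $3/2$ at $0$ and to $2$ at infinity. For the last two it tends to $2$ at both ends and is not constant. Hence each of the four belongs to the hard case on a suitable interval $J$.

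Hardness persists when the inner and outer functions coincide.

**Theorem 3.2.** *Let $\phi(t)=t^3+3t^2+6t$. Given rational positive weights with $\sum w_i\le1$, it is coNP-complete to decide whether $\Upsilon_w(x)=\phi^{-1}(\sum w_i\phi(x_i))$ is convex on $(0,1)^n$.*

**Proof.** Take $J=[0,10]$, $c=0$ and $W_1=1$. Here $H=\tilde h$, $U=10$, $h(0)=6$, $h(1)=75/4$ and $\sigma=51/40$. Also

$$H'(\phi(t))=\frac32-\frac1{2(1+t)^2},$$

so $H''>0$. The slope $\sigma$ is attained at $t^*=\frac{2\sqrt5}3-1$. This gives

$$u^*=\frac{94\sqrt5-108}{27}=3.784\ldots,\qquad W_0=\frac{153+7\sqrt5}{180}=0.936\ldots$$

Thus $(\phi,0)$ is critical, and Theorem 3.1 applies. □

The same cubic gives a lower bound that needs no complexity assumption and uses equal weights. By the Hessian formula in Lemma 2.1, convexity of $\Upsilon_w$ means that

$$Q(x,y,\xi)=\phi'(y)^2\sum_iw_i\phi''(x_i)\xi_i^2-\phi''(y)\Big(\sum_iw_i\phi'(x_i)\xi_i\Big)^2$$

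is nonnegative whenever $x\in[0,1]^n$, $y\in[0,1]$, $\xi\in R^n$ and $\phi(y)=\sum w_i\phi(x_i)$. A *sum-of-squares certificate* of this fact is an identity

$$Q=\Sigma_0+\sum_{i=1}^n\Sigma_i\,x_i(1-x_i)+\Sigma_{n+1}\,y(1-y)+q\cdot\Big(\phi(y)-\sum_iw_i\phi(x_i)\Big), \tag{5}$$

where $q$ is a polynomial and the $\Sigma_i$ are sums of squares. Its degree is the largest degree of a summand.

**Theorem 3.3.** *Let $\phi$ be as in Theorem 3.2. For each $n\ge16$ there is a rational $W<1$ such that, with $w_i=W/n$, the function $\Upsilon_w$ is convex on $(0,1)^n$ but has no certificate (5) of degree at most $4n/5$.*

**Proof.** We use the following theorem of Grigoriev [8] (see also [11]). Let $k<r<k+1$, where $k$ is an integer with $0\le k<(n-3)/2$. Then every identity

$$1+\Sigma=q_0\Big(\sum_ix_i-r\Big)+\sum_iq_i(x_i^2-x_i),$$

with $\Sigma$ a sum of squares, has degree at least $2k+4$.

The number $\theta=\beta/W_0=0.4039\ldots$ is irrational. Hence $D(w)>0$ for equal weights of total $W_0$. By (3), $\Upsilon_w$ is convex for all $W>W_0$ close enough to $W_0$. Choose such a rational $W$ for which $r=n\beta/W$ lies strictly between $k=\lfloor\theta n\rfloor$ and $k+1$. Since $n\ge16$, we have $k<(n-3)/2$.

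In (5), substitute $y=t^*$ and $\xi_i=1+x_i/4$. Reduce modulo the polynomials $x_i^2-x_i$ and $\sum x_i-r$. The last summand of (5) vanishes, because $\sum w_i\phi(x_i)\equiv u^*=\phi(t^*)$. So do the summands containing $x_i(1-x_i)$. The other two form a sum of squares, since $0<t^*<1$.

Both $\phi''(x_i)\xi_i^2$ and $\phi'(x_i)\xi_i$ reduce to $6+\frac{51}4x_i$. So both sums in $Q$ reduce to

$$\Lambda^*=6W+\sigma u^*=H(u^*)+6(W-W_0).$$

Therefore $Q$ reduces to the constant $\phi''(t^*)\Lambda^*(H(u^*)-\Lambda^*)$, which is negative. None of these reductions needs terms of degree greater than that of (5). After scaling we obtain an identity of Grigoriev's form, so (5) has degree at least $2k+4>4n/5$. □

## 4 Counting logarithms

Let $L_0(u)=u$ and $L_{j+1}=\ln L_j$. Let $e_0=0$ and $e_{j+1}=\exp e_j$. For $j\ge1$, the function $L_j$ is defined when $u>e_{j-1}$ and is positive when $u>e_j$.

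For a convex function $f$ on $(0,1)^n$, let $N(f)$ be the largest $m$ for which $L_m\circ f$ is defined and convex there. All smaller $m$ have the same property, because the exponential of a convex function is convex.

Put $P_0=1$ and $P_j=L_1\cdots L_j$. Since $L_m'=1/(uP_{m-1})$, the function $H$ associated with $g=L_m$ is

$$H_m(u)=\frac{u}{S_m(u)},\qquad S_m=\sum_{j=0}^{m-1}\frac1{P_j}.$$

**Lemma 4.1.** *Let $m\ge1$.*

*(i) For $u\ge e_m-\frac12$, we have $1\le S_m\le3$ and $0<H_m'\le1$.*

*(ii) If $m\ge2$, then $H_m'<1$ on this range, and $H_m'(u)\to1$ as $u\to\infty$.*

*(iii) If $B\ge1$ and $e_m<u\le2^B$, then $H_m(u)-H_{m+1}(u)\ge u/(12B^2)$.*

**Proof.** For $m=1$, part (i) is immediate. Let $m\ge2$. The logarithm is 1-Lipschitz on $[1,\infty)$, so $L_j\ge e_{m-j}-\frac12$ for $j\le m-1$. Thus $L_j>2$ for $j\le m-2$ and $L_{m-1}\ge\frac12$, which gives $S_m\le3$. Next,

$$-uS_m'=\sum_{1\le i\le j\le m-1}\frac1{P_iP_j}\in\big[0,(S_m-1)^2\big].$$

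Hence $1/S_m\le H_m'\le1-(S_m-1)/S_m^2$. Since $S_m>1$ and $S_m\to1$, parts (i) and (ii) follow.

For (iii), note that $P_j(y)=\ln y\cdot P_{j-1}(\ln y)$, and that $(\ln y)^2\le y$ for $y\ge1$. By induction, $P_j(y)\le y$ for $j\ge1$ and $y>e_j$. Therefore $P_m(u)\le\max\{\ln u,(\ln u)^2\}\le B^2$, and

$$H_m-H_{m+1}=\frac{u}{S_m(S_mP_m+1)}\ge\frac u{12B^2}.\qquad\square$$

The next theorem shows that the difficulty begins with the second logarithm.

**Theorem 4.1.** *Consider instances in which every $p_i$ has degree at most three.*

*(i) $N(f)\ge1$ if and only if*

$$\sum_{i=1}^n\max\{h_i(0)-p_i(0),\ h_i(1)-p_i(1)\}\le0. \tag{6}$$

*In particular, this can be decided in polynomial time.*

*(ii) For every fixed $m\ge2$, deciding whether $N(f)\ge m$ is coNP-hard.*

**Proof.** (i) Let $p$ be one of the $p_i$, and let $h=(p')^2/p''$. On $(0,1)$ we have $p''>0$ and

$$(h-p)'=p'\Big(1-\frac{p'p'''}{(p'')^2}\Big).$$

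At a zero of either factor, differentiation and $p''''=0$ give $(h-p)''=p''>0$. So $h-p$ attains its maximum on $[0,1]$ only at endpoints.

Since $H_1(u)=u$, Lemma 2.1 shows that (6) is necessary. Conversely, (6) gives $f>\Lambda\ge0$ on the open box. Then $\ln f$ is defined there, and it is convex by Lemma 2.1.

(ii) By Lemma 4.1(ii), there is $v>e_m$ with $H_m''(v)>0$ and $H_m'(v)<1$. The outer function $L_m^{-1}$ is effective on a small interval around $v$. Lemma 3.1 supplies a critical pair with cubic $\phi$, and Theorem 3.1 applies. □

Thus $N(f)$ is NP-hard to compute. The uncertainty, however, never exceeds one logarithm.

**Theorem 4.2.** *There is a polynomial-time algorithm which, given an instance $f$ of arbitrary degree, returns an integer $k$ with $N(f)\in\{k,k+1\}$.*

**Proof.** If some $h_i$ has a pole in $[0,1]$, return $0$. Otherwise compute an integer $1\le B\le\mathrm{poly}(s)$ with $f\le2^B$ on the box. We construct a test $T_m$ that accepts if $N(f)\ge m+1$ and rejects if $N(f)<m$.

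Given these tests, run $T_1,T_2,\dots$ until the first rejection, and return the number $k$ of acceptances. Then $k\le N(f)\le k+1$. Only $O(B)$ tests are run, since $N(f)\ge m$ forces $e_{m-1}<2^B$.

*Step 1.* Compare approximations of $\min f$ and $e_m$. Reject if $\min f<e_m-\frac12$, and continue if $\min f\ge e_m$. In between, either action is allowed. Values of $e_m$ far above $2^B$ cause rejection and need not be computed. If the test continues, then $f\ge e_m-\frac12\ge\frac12$, so $L_m\circ f$ is defined.

*Step 2.* For each $Y=2^j$ with $-1\le j\le B$, apply Lemma 2.2 with $R=2Y$ and $\delta=Y/(100B^2)$. At every point of every resulting set, compute

$$\omega=\frac{\Lambda-H_m(f)}{f}$$

within $0.01/B^2$. Accept if all computed values are at most $-0.06/B^2$, and reject otherwise.

Suppose that $N(f)\ge m+1$. Then $f>e_m$ on the open box, so Step 1 continues. Lemmas 2.1 and 4.1(iii) give $\omega\le-1/(12B^2)$ on the open box, and by continuity on the closed box. The test accepts.

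Suppose that $N(f)<m$ and that Step 1 continues. Some $x$ satisfies $\Lambda(x)>H_m(f(x))$. Choose $Y$ with $Y\le f(x)\le2Y$, and let $x'$ be the point supplied by Lemma 2.2. By Lemma 4.1(i),

$$\Lambda(x')-H_m(f(x'))>-2\delta,\qquad f(x')\ge Y/2.$$

Hence $\omega(x')>-1/(25B^2)$, and the test rejects. □

Separability cannot be dropped from Theorem 4.2. The following construction dominates cross terms by a large convex term, as in [1, 2].

**Theorem 4.3.** *Fix $m\ge1$. For polynomials $F$ of degree six that are convex on the unit box, it is NP-hard to distinguish $N(F)=0$ from $N(F)\ge m$.*

**Proof.** Given a PARTITION instance $a$ with total $2A$, let

$$P(x)=\sum_ix_i^2(1-x_i)^2+(a^Tx-A)^2.$$

Since $P$ is a sum of squares, we can compute an integer $C\ge1$ with $|\nabla P|^2\le CP$ and $\|\nabla^2P\|\le C$ on the box. For an integer $T\ge e_m$, put

$$F(x,z)=T+z+z^2P(x)+3C|x|^2.$$

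In the direction $(\xi,\zeta)$, the second derivative of $F$ is at least

$$5C|\xi|^2-4\sqrt{CP}\,|\xi||\zeta|+2P\zeta^2\ \ge\ C|\xi|^2+P\zeta^2.$$

So $F$ is convex.

If a partition exists, $P$ vanishes at a vertex $x^*$. Then $\ln F(x^*,z)$ is strictly concave in $z$, and continuity gives $N(F)=0$.

Suppose that no partition exists. If every $x_i$ is within $1/(4A)$ of $\{0,1\}$, then $|a^Tx-A|\ge\frac12$. Otherwise some $x_i(1-x_i)$ is at least $1/(8A)$. In both cases $P\ge\mu:=1/(64A^2)$, so $\nabla^2F\succeq\mu I$. The gradient of $F$ does not depend on $T$. We may therefore choose $T$, of polynomial length, with $T\ge3\max|\nabla F|^2/\mu$. By Lemma 4.1(i), $H_m(F)\ge T/3$. Hence $\nabla^2F\succeq\nabla F\,\nabla F^T/H_m(F)$, and $L_m\circ F$ is convex. □

## 5 Final remarks

For polynomial inner functions on a box and an effective outer function, one property governs the cost of testing (1): whether the means generated by the outer function are convex. When they are, formula (2) reduces the test to a search over one multiplier. When they are not, Lemma 3.2 shows that convexity can depend on the subset sums of the weights. Unless NP = coNP, no system of short, efficiently checkable certificates can then cover all convex generalized log-exp functions.

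Two points remain open. First, in the concave case with different inner functions we compute the violation to any prescribed number of bits, but we do not decide its sign in general. Already for one logarithm and arbitrary degree, this calls for the sign of a sum of many algebraic numbers. Second, Theorem 3.2 exhibits one generator $\phi$ for which the weights making $\Upsilon_w$ convex are hard to recognize. We have not classified all such generators.
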